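# Re-planning Optimal Transport on Networks: Polylogarithmic Re-routing under Accumulating Damage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport plan must be revised whenever a disaster closes a link or raises a cost, and every revision re-routes goods. We determine, up to a polylogarithmic term, how much re-routing is unavoidable. Consider any directed network with $n$ nodes and horizon $T$, and any $R$ unforeseen events that raise costs or enlarge the set of feared costs. We prove that a deterministic online policy can always meet supply and demand exactly and stay within a factor $1+\varepsilon$ of the optimal worst-case cost. For fixed $\varepsilon$, it re-routes only $O(T\log n+\log^{O(1)}(nR))$ times the transported mass per doubling of the optimal cost. The term $T\log n$ is necessary. In contrast, imitating the previous plan in Kullback–Leibler divergence can re-route $\Omega(\sqrt n)$ times the mass when $T=2$. The main tool is a theorem on martingales of network flows: each can be followed, to small relative error on every arc and with exact conservation, by a process of polylogarithmic total variation.

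## I. Introduction

Disasters seldom strike a transport network only once. After each event, the operator needs a plan that is again nearly optimal but differs little from the plan in force. Chen et al. [1] proposed the Schrödinger bridge as a source of plans that tolerate link failures. Oishi et al. [2] added a target of imitation and showed that the resulting imitation-regularized optimal transport (I-OT) minimizes a worst-case cost. These results concern a single plan. They leave open whether a plan can follow a sequence of disasters without being rewritten again and again.

In online optimization, the amount of rewriting is called recourse. The closest result is that of Bhattacharya et al. [3]. Under tightening packing and covering constraints in dimension $d$, they obtain total recourse $O(\delta^{-1}\log(d/\delta))$ per unit mass, provided that constraints may be violated by a factor $1+\delta$. In transport, this leaves demand unserved or overdraws supply. Algorithms for matching under edge deletions likewise give up a fraction of the mass [4], [5]. For general convex constraints, exact feasibility forces a loss polynomial in the dimension [3], [6]. Exact feasibility with polylogarithmic recourse is known for matching problems whose costs do not change: without costs [7], with a logarithmic cost ratio in metric spaces [8], and with ratio $1+\varepsilon$ on the line [9].

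This study shows that transport on networks requires no violation of supply or demand. Theorem 2 gives a policy with exact marginals and cost ratio $1+\varepsilon$ whose total re-routing is

$$O\!\left(\varepsilon^{-2}\bigl(T\log n+\log^{17}(nR)\bigr)\right)$$

per doubling of the optimal cost. It assumes neither symmetry nor a triangle inequality, and it covers worst-case objectives over arbitrary sets of nonnegative costs. Goods are divisible, as in [1], [2]. The result is an existence theorem, and no bound on computation time is claimed.

The proof passes to a Bayesian problem by the minimax theorem, as is done in bandit theory [10]. There, the natural target of imitation is the forecast of the final plan, which is a martingale. To follow it, we combine a hierarchy of sparse cuts in the style of Räcke [11] and Li, Rao, and Wang [12] with the short flow paths of Leighton and Rao [13]. We also use two classical devices, dyadic decomposition of time [14] and recursion on midpoints [15]. The new point is that the martingale property lets the hierarchy and its routes be maintained without ever being rebuilt.

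Section II collects preliminary tools. Section III formulates the problem and examines I-OT. Sections IV and V prove the martingale theorem and the main theorem. Section VI treats a logistics model, and Section VII concludes.

## II. Preliminary: robust transport, lazy copies, and short routes

We write $\|\cdot\|$ for the $\ell_1$ norm, and $\lesssim$ hides an absolute constant. Absolute values and inequalities of vectors are coordinatewise, and $v(S):=\sum_{i\in S}v(i)$.

### A. Robust optimal transport

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal X=\mathcal V^{T+1}$ be the set of paths $x=(x_0,\dots,x_T)$, where $T\ge1$. A *plan* is a distribution $P$ on $\mathcal X$ under which $x_0$ and $x_T$ have prescribed laws $\nu_0$ and $\nu_T$. The set of plans is denoted by $\Pi$.

A cost function is any $C:\mathcal X\to[0,\infty]$. The main example is $C(x)=\sum_tc(x_t,x_{t+1})$, with $c=\infty$ off the links of a directed graph. A nonempty set $\mathcal C$ of cost functions defines the worst-case cost

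$$J(P):=\sup_{C\in\mathcal C}\sum_xC(x)P(x),\qquad 0\cdot\infty:=0. \tag{1}$$

The function $J$ is convex and lower semicontinuous, and $P\le\beta P'$ implies $J(P)\le\beta J(P')$.

### B. Movement and lazy copies

The *movement* of a sequence of vectors $v_1,\dots,v_R$ is

$$\mathsf M(v):=\sum_{r=1}^R\|v_r-v_{r-1}\|,\qquad v_0:=0.$$

For $p\ge0$, let $\hat p:=p/\|p\|$, with $\hat0:=0$. By the triangle inequality,

$$\max\{\|p\|,\|q\|\}\,\|\hat p-\hat q\|\le2\|p-q\|. \tag{2}$$

Hence, for vectors $Z_r\ge0$ and scalars $0\le s_r\le K\|Z_r\|$,

$$\mathsf M(s\hat Z)\le\mathsf M(s)+2K\,\mathsf M(Z). \tag{3}$$

All probability spaces are finite and carry a filtration $(\mathcal F_r)_{r=1}^R$. Let $0<\gamma\le1$. The *$\gamma$-lazy copy* $Z$ of a nonnegative scalar process $X$ starts at $Z_1=X_1$. It keeps $Z_r=Z_{r-1}$ if $X_r/(1+\gamma)\le Z_{r-1}\le(1+\gamma)X_r$, and otherwise resets to $Z_r=X_r$. Thus $Z_r$ is always within a factor $1+\gamma$ of $X_r$. Vector processes are copied coordinatewise.

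**Lemma 1.** Let $X$ be adapted with values in $[0,B]$, and let $Z$ be its $\gamma$-lazy copy. Let $\xi>0$ and $\lambda=\log(1+B/\xi)$. For every stopping time $\sigma\in\{1,\dots,R,\infty\}$, with $X_\infty:=0$,

$$\mathbb E\sum_{r>\sigma}|Z_r-Z_{r-1}|\le\frac{16\lambda}{\gamma}\,\mathbb E\Big[X_\sigma+\sum_{r>\sigma}\big|\mathbb E[X_r-X_{r-1}\mid\mathcal F_{r-1}]\big|\Big]+R\xi. \tag{4}$$

In particular, suppose that $X_r=\mathbb E[W_r\mid\mathcal F_r]$ for a process $W$ in $[0,B]$, which need not be adapted. Then

$$\mathbb E\,\mathsf M(Z)\le(1+16\lambda/\gamma)\,\mathbb E\,\mathsf M(W)+R\xi. \tag{5}$$

*Proof.* Let $\psi(s)=(s+\xi)\log(1+s/\xi)-s$, so that $\psi(0)=0$ and $0\le\psi'\le\lambda$ on $[0,B]$. Its Bregman divergence satisfies

$$D(b,a):=\psi(b)-\psi(a)-\psi'(a)(b-a)\ge\frac{(b-a)^2}{2(\max\{a,b\}+\xi)}.$$

At a reset from $a$ to $b$, we have $|b-a|\ge\gamma\max\{a,b\}/2$. Therefore either $|b-a|\le\xi$ or $D(b,a)\ge\gamma|b-a|/8$. With $D_r:=D(X_r,Z_r)$, every stage $r\ge2$ thus satisfies

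$$\begin{aligned}\tfrac\gamma8\big(|Z_r-Z_{r-1}|-\xi\big)&\le D(X_r,Z_{r-1})-D_r\\&=D_{r-1}-D_r+\psi(X_r)-\psi(X_{r-1})-\psi'(Z_{r-1})(X_r-X_{r-1}).\end{aligned}$$

Sum over $r>\sigma$ and use $D_\sigma\le\lambda X_\sigma$ and $\psi(X_R)\le\lambda X_R$. Conditioning each increment of $X$ on $\mathcal F_{r-1}$ gives (4). For (5), take $\sigma=1$ and note that $\mathbb E[X_r-X_{r-1}\mid\mathcal F_{r-1}]=\mathbb E[W_r-W_{r-1}\mid\mathcal F_{r-1}]$. ∎

### C. Short routes

Let $(U,A)$ be a directed graph with $N\ge2$ nodes, no loops, and at most one arc between any two nodes. Put

$$\Lambda:=\lceil\log_2(2NR)\rceil.$$

For $g\in\mathbb R^A$, the vector $\operatorname{div}g$ is outflow minus inflow. For capacities $f\ge0$, let $f(S',S'')$ be the total capacity between $S'$ and $S''$, in either direction.

A *demand* is a matrix $a\ge0$ on $U\times U$, with $\operatorname{div}a(u):=\sum_v(a(u,v)-a(v,u))$. It is *$(K,h)$-routable in $f$* if each amount $a(u,v)$ can be distributed over walks from $u$ to $v$ of at most $h$ steps, so that every arc $e$ carries total load at most $Kf(e)$. Walks ignore the directions of arcs.

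We use the region-growing lemma [13]. Given lengths $\ell\ge0$, capacities $f\ge0$, and $\Delta>0$, the nodes can be partitioned into sets of diameter at most $\Delta$ so that the capacity between different sets is $O(\Delta^{-1}\log N\sum_ef(e)\ell(e))$. The next lemma is a weighted form of the short-path theorem of [13].

**Lemma 2.** Let $\phi,\kappa\in(0,1]$, and let $w>0$ be weights on $S\subset U$ with $w(S)\le2^{4\Lambda}w_{\min}$. Suppose that $w(v)\ge\kappa\sum_{e\ni v}f(e)$ for all $v\in S$, and that

$$f(S',S'')\ge\phi\min\{w(S'),w(S'')\} \tag{6}$$

for every bipartition of $S$. Then the demand $w(u)w(v)/w(S)$ is $(K,h)$-routable in $f$ by walks inside $S$, with $K\lesssim\Lambda^2/\phi$ and $h\lesssim\Lambda/(\phi\kappa)$.

*Proof.* Assume $|S|\ge2$, and keep only the arcs inside $S$ of positive capacity. Let $h=\lceil c\Lambda/(\phi\kappa)\rceil$ for a large constant $c$. By linear programming duality, it suffices to prove the following for all lengths $\ell\ge0$ with $\sum f\ell=1$: the demand-weighted sum of the least $\ell$-lengths of walks of at most $h$ steps is $O(\Lambda^2/\phi)$.

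For $\theta>0$, let $\ell'=\ell+\theta/h$. A walk of $\ell'$-length at most $\theta$ has at most $h$ steps and $\ell$-length at most $\theta$. The sum in question is therefore at most $\int_0^\infty F(\theta)\,d\theta$, where $F(\theta)\le w(S)$ is the demand between pairs at $\ell'$-distance greater than $\theta$.

Suppose that $\theta\ge c\Lambda/(\phi w(S))$. Region growing gives sets of $\ell'$-diameter at most $\theta/2$, and the capacity between them is

$$O(\Lambda)\big(1/\theta+w(S)/(\kappa h)\big)<\phi w(S)/2.$$

By (6), one of the sets has weight above $w(S)/2$. Let $Y_s$ consist of the nodes at $\ell'$-distance greater than $s$ from that set. With $\Delta=\theta/(20\Lambda)$,

$$\phi\Delta\,w(Y_{s+\Delta})\le\int_s^{s+\Delta}f(Y_{s'},S\setminus Y_{s'})\,ds'\le\sum_{e\text{ meeting }Y_s}f(e)\ell'(e)\le1+\frac{\theta\,w(Y_s)}{\kappa h}.$$

Hence $w(Y_{s+\Delta})\le20\Lambda/(\phi\theta)+w(Y_s)/2$. After $5\Lambda$ steps, we obtain $w(Y_{\theta/4})\le40\Lambda/(\phi\theta)+w_{\min}/2$. A nonempty set has weight at least $w_{\min}$, so $w(Y_{\theta/4})\le80\Lambda/(\phi\theta)$.

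Any two nodes outside $Y_{\theta/4}$ are within $\ell'$-distance $\theta$. Thus $F(\theta)\le160\Lambda/(\phi\theta)$, and $F(\theta)=0$ for $\theta>c\Lambda/(\phi w_{\min})$. Integration proves the claim. ∎

## III. Re-planning under accumulating damage

### A. Formulation

At each stage $r=1,\dots,R$, a cost set $\mathcal C_r$ is revealed, and it defines $J_r$ by (1). We assume only that damage accumulates:

$$J_1\le J_2\le\dots\le J_R. \tag{7}$$

This covers failures of links and nodes, increases of costs, and additions to the set of feared costs. Let $J_r^*:=\min_\Pi J_r$, and assume that $J_1^*>0$ and $J_R^*<\infty$.

**Problem 1 (Re-planning).** Given $\nu_0,\nu_T,R$, and $\varepsilon\in(0,1]$, choose plans $P_r\in\Pi$, each depending only on $\mathcal C_1,\dots,\mathcal C_r$, such that

$$J_r(P_r)\le(1+\varepsilon)J_r^*\quad\text{for all }r$$

and the *total re-routing* $\sum_{r=2}^R\|P_r-P_{r-1}\|$ is small.

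**Remark 1.** Some assumption such as (7) is needed. With two suppliers and two customers of equal size, closing and reopening two links alternately forces a complete change of plan at every stage.

### B. Relation to I-OT

I-OT [2] minimizes $\sum_xC(x)P(x)+\alpha D_{\rm KL}(P\|Q)$ over $\Pi$. The obvious approach to Problem 1 is to solve it again after each event, with either a fixed target $Q$ or $Q=P_{r-1}$. Both choices can fail.

**Proposition 1.** For infinitely many $n$, there is a network with $T=2$, unit link costs, and $O(n)$ failure events such that $J_r^*=2$ throughout and I-OT has total re-routing $\Omega(\sqrt n)$. This holds for every $\alpha>0$, both when $Q$ is uniform and when $Q$ is initially uniform and then equals the previous plan.

*Proof.* Fix $k\ge2$ and $H=8k^2$. We use total mass $4k$ and normalize at the end. The network has $O(k^2)$ nodes:

- Customers $v_0$ and $v_k$ have demand $1+k$, and $v_1,\dots,v_{k-1}$ have demand $2$.
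- For $i=1,\dots,k$, a supplier $p_i$ with supply $2$ has one private two-link path to $v_{i-1}$ and one to $v_i$.
- There are $H$ relay nodes linked to $v_0$ and $H$ others linked to $v_k$.
- There are $k^2$ left and $k^2$ right suppliers, each with supply $1/k$. A left supplier is linked to all relays of $v_0$ and one relay of $v_k$. Right suppliers are their mirror images.

The events alternate between the two sides. Each removes the bundle of $H$ links of one intact supplier, so there are $2k^2$ events.

At every stage, all surviving paths have the same cost, and some plan uses all of them. Both versions of I-OT therefore return the unique plan of the form $\varphi(x_0)\chi(x_2)$ on surviving paths. The interior demands force each $p_i$ to send $1+\theta$ to $v_i$ and $1-\theta$ to $v_{i-1}$, for a common $\theta$. Thus

$$\rho:=\frac{\chi(v_k)}{\chi(v_0)}=\Big(\frac{1+\theta}{1-\theta}\Big)^k.$$

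After an even number of events, symmetry gives $\theta=0$. Now suppose that $j+1$ left and $j$ right suppliers are damaged. An intact right supplier sends the fraction $1/(1+H\rho)$ of its supply to $v_0$. The balance at $v_k$ gives

$$1+k\ge1+\theta+\frac1k\Big(j+1+k^2-j-\frac{k^2}{1+H\rho}\Big).$$

If $\theta\ge-1/(2k)$, then $\rho\ge(1-1/k)^k\ge1/4$, and this inequality yields $\theta<-1/(2k)$, a contradiction. Every event therefore changes $\theta$ by at least $1/(2k)$, and the unnormalized plan by at least $1$. The normalized total is at least $2k^2/(4k)=k/2$. ∎

## IV. Imitation of a martingale flow

A lazy copy of a martingale flow moves little, but it violates conservation. We repair the violation by routing demands between pairs of nodes. The first result states that if such demands are routable at each stage separately, then they can be routed stably over time.

**Lemma 3.** Let $f$ be a martingale in $[0,1]^A$, and let $a$ be an adapted sequence of demands with $\|a_r\|\le4N^2$. Suppose that each $a_r$ is $(K,h)$-routable in $f_r$, where $K$ and $1\le h\le N$ are deterministic. Then there are adapted $g_r\in\mathbb R^A$ with

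$$\operatorname{div}g_r=\operatorname{div}a_r,\qquad|g_r|\lesssim K\Lambda f_r,\qquad\mathbb E\,\mathsf M(g)\lesssim\Lambda^4h\,\mathbb E\,\mathsf M(a)+1.$$

*Proof.* Let $k=\max\{1,\lceil\log_2h\rceil\}$, and pad all walks with idle steps to length $2^k\le2h$. For a pair $q$ with $a_r(q)>0$, let $\rho_r(q)$ be the distribution of its walks in a routing of $a_r$.

*Step 1: Routes chosen with hindsight.* For $0<s<a_r(q)$, let $[r,\tau]$ be the longest interval of stages starting at $r$ on which $a(q)>s$. Let $c(r,q,s)$ be the unique integer in $[r,\tau]$ divisible by the highest power of two. Define a measure on walks by

$$\mu_r:=\sum_q\int_0^{a_r(q)}\rho_{c(r,q,s)}(q)\,ds.$$

It routes $a_r$, but it is not adapted.

Fix $q$, $s$, and a maximal interval on which $a(q)>s$. As $r$ runs through the interval, $c(r,q,s)$ changes only when $r$ passes it, and its power of two then strictly decreases. It therefore takes at most $\Lambda$ values. The number of maximal intervals, integrated over $s$, is $\sum_r(a_r(q)-a_{r-1}(q))^+$. Hence

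$$\mathsf M(\mu)\le2\Lambda\,\mathsf M(a). \tag{8}$$

For fixed $r$, each $c(r,q,s)$ has the form $2^j\lceil r/2^j\rceil\le R$. These are at most $\Lambda$ deterministic stages, none earlier than $r$. The values of $s$ assigned to a stage $c$ lie in $(0,a_c(q))$, so the walks taken from that stage have total load at most $Kf_c$. Since $f$ is a martingale,

$$\mathbb E[\text{load of }\mu_r\mid\mathcal F_r]\le K\Lambda f_r. \tag{9}$$

*Step 2: Lazy choice of midpoints.* For $0\le j<k$, cut each walk into $2^j$ equal segments. Let $W_r^j(u,y,v)$ be the total $\mu_r$-mass of the segments with start $u$, midpoint $y$, and end $v$. Put $X_r^j=\mathbb E[W_r^j\mid\mathcal F_r]$, and let $Z^j$ be its $(1/k)$-lazy copy. We have $\mathsf M(W^j)\le2^j\mathsf M(\mu)$ and $W_r^j\le8N^3$. Apply (5) with $\xi=1/(N^4R)$, sum over the coordinates, and use (8):

$$\mathbb E\,\mathsf M(Z^j)\lesssim2^j\Lambda^3\,\mathbb E\,\mathsf M(a)+1/N. \tag{10}$$

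For an array $B(u,y,v)\ge0$, define two demands with the same divergence:

$$\mathsf{ends}B(u,v):=\sum_yB(u,y,v),\qquad\mathsf{halves}B(u,v):=\sum_y\big(B(u,v,y)+B(y,u,v)\big).$$

By construction, $\mathsf{halves}X^j=\mathsf{ends}X^{j+1}$ for $j<k-1$. Since $a$ is adapted, $\mathsf{ends}X^0=a$. Starting from $D^0=a$, define

$$B^j(u,\cdot,v):=D^j(u,v)\,\widehat{Z^j(u,\cdot,v)},\qquad D^{j+1}:=\mathsf{halves}B^j.$$

Induction gives

$$D^j\le(1+1/k)^{2j}\,\mathsf{ends}X^j,\qquad B^j\le(1+1/k)^{2j+2}X^j\qquad(j<k).$$

In particular, $D^j(u,v)\le8\|Z^j(u,\cdot,v)\|$. Therefore $\mathsf{ends}B^j=D^j$, and $\operatorname{div}D^k=\operatorname{div}a$. By (3),

$$\mathsf M(D^{j+1})\le2\,\mathsf M(D^j)+32\,\mathsf M(Z^j).$$

With (10) and $k\le\Lambda$, this yields $\mathbb E\,\mathsf M(D^k)\lesssim2^k\Lambda^4\,\mathbb E\,\mathsf M(a)+1$.

Finally, $D^k\le8\,\mathsf{halves}X^{k-1}$, and $\mathsf{halves}X_r^{k-1}(u,v)$ is the conditional expectation of the $\mu_r$-mass of single steps from $u$ to $v$. Thus $D^k$ is supported on equal or adjacent pairs. For each arc $(u,v)$, set $g(u,v)=D^k(u,v)-D^k(v,u)$. This $g$ has the required divergence and movement, and $|g_r|\le8K\Lambda f_r$ by (9). ∎

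**Theorem 1.** Let $f_1,\dots,f_R$ be a martingale of nonnegative vectors on $A$, with $\|f_r\|\le1$ and $\operatorname{div}f_r$ independent of $r$. For every $\varepsilon\in(0,1]$, there is an adapted process $g$ such that

$$\operatorname{div}g_r=\operatorname{div}f_r,\qquad|g_r-f_r|\le\varepsilon f_r,\qquad\mathbb E\,\mathsf M(g)\lesssim\Lambda^{17}/\varepsilon.$$

*Proof.* We split the conservation error of a lazy copy into levels. Up to logarithmic factors, level $i$ will move by $2^{-i}/\varepsilon$ and be routable on walks of length $2^i$.

*Step 1: Partitions.* We maintain partitions $\mathcal P_0,\dots,\mathcal P_\Lambda$ of $U$, which are only ever refined. The partition $\mathcal P_0$ consists of singletons, and the others start as $\{U\}$. Let $\mathcal R_i$ be the common refinement of $\mathcal P_i,\dots,\mathcal P_\Lambda$. Let $\sigma_i(e)$ be the stage at which $\mathcal R_i$ first separates the ends of $e$, or $\infty$ if it never does. Then $1=\sigma_0(e)\le\sigma_1(e)\le\cdots$.

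During stage $r$, define

$$b_i(v):=\sum_{\substack{e\ni v\\ e\text{ separated by }\mathcal R_i}}\ \max_{\sigma_i(e)\le r'\le r}f_{r'}(e),\qquad w_i:=b_i+2^{-i}\Big(b_0+\frac1N\Big).$$

These weights never decrease, and they satisfy

$$w_{i+1}\le w_i,\qquad w_i(v)\ge2^{-i}\sum_{e\ni v}f_r(e),\qquad w_i(v)\ge\frac{2^{-\Lambda}}N,\qquad\|w_i\|\le2N^2. \tag{11}$$

Put $\phi=1/(24\Lambda^3)$. At stage $r$, as long as a block of some $\mathcal P_{i+1}$ has a bipartition with

$$f_r(S',S'')<\phi\min\{w_i(S'),w_i(S'')\}, \tag{12}$$

split that block and recompute the weights. This procedure terminates. We make all choices by a fixed rule, so each $\sigma_i(e)$ is a stopping time.

Let $\bar w_i$ denote the final weights. In any sequence of splits of one partition, a node lies on the side with fewer nodes at most $\log_2N$ times. Hence

$$\sum_{\text{splits}}\min\{w_i(S'),w_i(S'')\}\le\Lambda\|\bar w_i\|. \tag{13}$$

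Set $m_i=\mathbb E\|\bar w_i\|$ and $s_i=\sum_e\mathbb Ef_{\sigma_i(e)}(e)$, with $f_\infty:=0$. We claim that

$$m_i\le18\Lambda2^{-i},\qquad s_i\le2^{1-i}. \tag{14}$$

Clearly $s_0\le1$. For $i\ge1$, an arc is first separated by $\mathcal R_i$ in a split of some $\mathcal P_j$ with $j\ge i$. By (11)–(13), $s_i\le\phi\Lambda^2m_{i-1}$.

Let $\xi=2^{-\Lambda}N^{-2}$. On $\{\sigma<\infty\}$, the maximal inequality for nonnegative martingales gives

$$\mathbb E\Big[\max_{r\ge\sigma}f_r(e)\,\Big|\,\mathcal F_\sigma\Big]\le\xi+\int_\xi^1\frac{f_\sigma(e)}\theta\,d\theta\le\xi+3\Lambda f_\sigma(e).$$

Therefore $\mathbb E\|b_i\|\le6\Lambda s_i+2^{-\Lambda}$ at the final stage. It follows that $m_0\le18\Lambda$ and $m_i\le m_{i-1}/4+9\Lambda2^{-i}$. Induction proves (14).

*Step 2: An approximate flow.* Let $\gamma=\varepsilon/(c\Lambda^7)$ for a large constant $c$, and let $\tilde z$ be the $\gamma$-lazy copy of $f$. Set $z_r(e)=f_r(e)$ if $\sigma_\Lambda(e)\le r$, and $z_r(e)=\tilde z_r(e)$ otherwise. Then $|z_r-f_r|\le\gamma f_r$ and $\|z_r-\tilde z_r\|\le\|\bar w_\Lambda\|$. Define

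$$V_i:=\sum_e\sum_{r>\sigma_i(e)}|z_r(e)-z_{r-1}(e)|.$$

By (4), (14), and $R2^{-\Lambda}\le1/N$,

$$\mathbb EV_i\lesssim\frac\Lambda\gamma s_i+N^2R\xi+Rm_\Lambda\lesssim\frac\Lambda\gamma2^{-i}+\frac\Lambda N. \tag{15}$$

The error to be repaired is $d_r:=\operatorname{div}(f_r-z_r)$. Because $\operatorname{div}f_r$ is constant,

$$d_r-d_{r-1}=-\operatorname{div}(z_r-z_{r-1})\qquad(r\ge2). \tag{16}$$

From now on, partitions and weights are taken at the end of the stage. If $S$ is a union of blocks of $\mathcal R_i$, then

$$|d_r(S)|\le\gamma f_r(S,U\setminus S)\le\gamma w_i(S). \tag{17}$$

*Step 3: Decomposition of the error.* Let $\pi_{i,S}$ be the probability vector on $S$ proportional to $w_i$, and put

$$d_r^i:=\sum_{S\in\mathcal R_i}d_r(S)\,\pi_{i,S}.$$

Then $d^0=d$ and $|d^i|\le\gamma w_i$. Moreover, $d^\Lambda=0$, since $z=f$ on every arc separated by $\mathcal R_\Lambda$.

To bound $\mathsf M(d^i)$, we pass from stage $r-1$ to stage $r$ in three steps.

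1. Update the weights. By (2) and (17), this changes $d^i$ by at most $2\gamma$ times the increase of $\|w_i\|$.
2. Replace $d_{r-1}$ by $d_r$, keeping the old partition. By (16), the change is at most $2\sum_{e:\,\sigma_i(e)<r}|z_r(e)-z_{r-1}(e)|$.
3. Refine the partition one split at a time. Splitting $S$ into $S'$ and $S''$ changes $d^i$ by $2|d_r(S')-d_r(S)w_i(S')/w_i(S)|$. This quantity is symmetric in $S'$ and $S''$, so by (17) it is at most $4\gamma\min\{w_i(S'),w_i(S'')\}$.

Adding the initial value and using (13), we obtain

$$\mathsf M(d^i)\lesssim V_i+\gamma\Lambda\|\bar w_i\|. \tag{18}$$

For $0\le i<\Lambda$, let $\delta=d^i-d^{i+1}$. Then $|\delta|\le2\gamma w_i$. Each $S\in\mathcal P_{i+1}$ is a union of blocks of both $\mathcal R_i$ and $\mathcal R_{i+1}$, so $\delta(S)=0$. Define a demand by

$$a^i(u,v):=\delta^+(u)\,\pi_{i,S}(v)+\pi_{i,S}(u)\,\delta^-(v)\qquad(u,v\in S\in\mathcal P_{i+1}),$$

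and set it to zero between different blocks. It satisfies

$$\operatorname{div}a^i=d^i-d^{i+1},\qquad\|a^i\|\le4N^2,\qquad a^i(u,v)\le4\gamma\frac{w_i(u)w_i(v)}{w_i(S)}. \tag{19}$$

The same three steps bound its movement. Updating the weights costs at most $4\gamma$ times the increase of $\|w_i\|$. Updating $\delta$ costs at most $\|\delta_r-\delta_{r-1}\|$. Since $\|\pi_{i,S'}-\pi_{i,S}\|=2w_i(S'')/w_i(S)$, a split costs at most $8\gamma\min\{w_i(S'),w_i(S'')\}$. By (13)–(15) and (18),

$$\mathbb E\,\mathsf M(a^i)\lesssim\frac\Lambda\gamma2^{-i}+\frac\Lambda N. \tag{20}$$

*Step 4: Repair.* At the end of a stage, no bipartition satisfies (12). By (11), Lemma 2 applies to every block of $\mathcal P_{i+1}$ with $w=w_i$ and $\kappa=2^{-i}$. The blocks are disjoint, and loops can be erased from walks. By (19), $a_r^i$ is therefore $(K,h_i)$-routable in $f_r$, with

$$K\lesssim\gamma\Lambda^5,\qquad h_i\lesssim\Lambda^42^i,\qquad h_i\le N.$$

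Lemma 3 and (20) give adapted flows $g^i$ with

$$\operatorname{div}g^i=d^i-d^{i+1},\qquad|g^i|\lesssim\gamma\Lambda^6f,\qquad\mathbb E\,\mathsf M(g^i)\lesssim\Lambda^9/\gamma.$$

Set $g=z+\sum_{i<\Lambda}g^i$. Its divergence is $\operatorname{div}z+d=\operatorname{div}f$. We have $|g-f|\lesssim\gamma\Lambda^7f$, so $|g-f|\le\varepsilon f$ when $c$ is large. Finally, $\mathsf M(z)\le1+V_0$, and hence $\mathbb E\,\mathsf M(g)\lesssim\Lambda^{10}/\gamma\lesssim\Lambda^{17}/\varepsilon$. ∎

## V. Provable robustness

We now solve Problem 1. No probabilistic assumption is made about the disasters.

**Theorem 2.** There is a deterministic online policy with the following property. For every sequence of cost sets satisfying (7), its plans $P_r\in\Pi$ satisfy $J_r(P_r)\le(1+\varepsilon)J_r^*$ at every stage, and

$$\sum_{r=2}^R\|P_r-P_{r-1}\|\lesssim\frac{T\log n+\log^{17}(nR)}{\varepsilon}\left(1+\frac1\varepsilon\log\frac{J_R^*}{J_1^*}\right). \tag{21}$$

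*Proof.* Let $\eta=\varepsilon/8$ and $\Gamma=c\,\eta^{-1}(T\log n+\log^{17}(nR))$ for a large constant $c$.

*Step 1: Imitating a martingale of plans.* We claim that, for every martingale $Q_r\in\Pi$, there are adapted plans $P_r\in\Pi$ with

$$P_r\le(1+\eta)^3Q_r,\qquad\mathbb E\,\mathsf M(P)\le\Gamma. \tag{22}$$

Let $f_r(i,j)=Q_r(x_0=i,\,x_T=j)$. This is a martingale flow of total mass one on a complete bipartite graph with $N=2n$ nodes. Its divergence is fixed by $\nu_0$ and $\nu_T$. Let $g$ be given by Theorem 1 with accuracy $\eta$, and let $Z$ be the $\eta$-lazy copy of $Q$.

Define $P_r$ by distributing the mass $g_r(i,j)$ over the paths from $i$ to $j$ in proportion to $Z_r$. These paths have $Z_r$-mass at least $g_r(i,j)/(1+\eta)^2$. Hence $P_r\in\Pi$ and $P_r\le(1+\eta)^3Q_r$. By (3), $\mathsf M(P)\le\mathsf M(g)+8\,\mathsf M(Z)$. Applying (4) to each path with $\sigma=1$ and $\xi=1/(R|\mathcal X|)$ gives

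$$\mathbb E\,\mathsf M(Z)\lesssim\eta^{-1}(T\log n+\log R).$$

This proves (22).

*Step 2: Removing the probabilities.* For a nonempty compact convex set $\mathcal K\subset\Pi$, let

$$\mathcal K^+:=\{P\in\Pi:\ P\le(1+\eta)^3P'\text{ for some }P'\in\mathcal K\},$$

which is also nonempty, compact, and convex. Call a sequence $\mathcal K_1\supset\dots\supset\mathcal K_R$ of such sets a *scenario*. A *rule* assigns a point of $\mathcal K_r^+$ to each prefix $(\mathcal K_1,\dots,\mathcal K_r)$. We claim that some rule has movement at most $\Gamma$ on every scenario.

First consider finitely many scenarios, with any probability distribution on them. Let $\mathcal F_r$ be generated by the prefix of length $r$. Choose a plan $P^*\in\mathcal K_R$ in each scenario, and put

$$Q_r:=\mathbb E[P^*\mid\mathcal F_r]. \tag{23}$$

The sets are nested and convex, so $Q_r\in\mathcal K_r$. Step 1 therefore gives a rule with expected movement at most $\Gamma$. On prefixes of probability zero, the rule is chosen arbitrarily.

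The rules for these finitely many scenarios form a compact convex set. The movement on each scenario is a continuous convex function of the rule. By the minimax theorem, a single rule has movement at most $\Gamma$ on all of them.

The set of rules for all scenarios is compact by Tychonoff's theorem. Each scenario imposes a closed condition, and any finitely many of these conditions can be met together. Hence all of them can be met, which proves the claim.

*Step 3: Phases.* A phase that begins at stage $r_0$ sets $B=(1+\eta)J_{r_0}^*$ and lasts as long as $J_r^*\le B$. During the phase, the sets

$$\mathcal K_r=\{P\in\Pi:\ J_r(P)\le B\}$$

are nonempty, compact, convex, and nested. They form a prefix of a scenario, and we apply the rule of Step 2 to them. Then

$$J_r(P_r)\le(1+\eta)^3B\le(1+\eta)^4J_r^*\le(1+\varepsilon)J_r^*.$$

Each phase re-routes at most $\Gamma+2$, including the change at its start. The number of phases is at most $1+\log(J_R^*/J_1^*)/\log(1+\eta)$. This proves (21). ∎

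On the instances of Proposition 1, the bound (21) with fixed $\varepsilon$ is polylogarithmic in $n$, whereas I-OT re-routes $\Omega(\sqrt n)$. The dependence on the horizon cannot be improved.

**Proposition 2.** For $T\ge2$ and every policy that keeps the cost finite, there is a sequence with $R\le nT$ and $J_r^*=1$ throughout on which the total re-routing is at least $2(T-1)\sum_{k=2}^n1/k$.

*Proof.* Initially, every path has cost $1$. For each $t=1,\dots,T-1$, repeat the following $n-1$ times. Among the $k$ nodes still open at time $t$, close the one that carries the most mass, giving infinite cost to the paths that visit it at time $t$. At least $1/k$ of the mass must change paths, which contributes at least $2/k$. A plan of cost $1$ always remains. ∎

Thus, for fixed $\varepsilon$ and bounded growth of the optimal cost, the least total re-routing that can be guaranteed is of order $T\log n$, up to an additive polylogarithmic term.

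**Remark 2.** The proof identifies a suitable target of imitation. When prior knowledge is given as a distribution of disaster scenarios, the target is the forecast (23) of the plan that will eventually be needed, and Section IV constructs its imitation explicitly. The minimax step shows that the same bound is attainable without prior knowledge.

**Remark 3.** Step 2 also applies verbatim with Theorem 1 in place of (22). Let $\mathcal K_1\supset\dots\supset\mathcal K_R$ be nonempty compact convex sets of nonnegative flows with a prescribed divergence and norm at most one. Then flows $g_r$ with exactly that divergence can be chosen online, with $|g_r-f|\le\varepsilon f$ for some $f\in\mathcal K_r$, and with total movement $O(\Lambda^{17}/\varepsilon)$. Any additional packing or covering constraints are thus met within a factor $1\pm\varepsilon$, while conservation remains exact.

## VI. Application to logistics

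In logistics, supply usually exceeds demand, and orders are not known in advance. Consider $n$ units of supply and at most $n$ unit orders. Serving order $j$ from unit $i$ has an arbitrary cost $c(i,j)\in[0,\infty]$, revealed when the order arrives. At each of $R$ stages, orders may arrive, supply units may be destroyed, and costs may increase. Let $\mathrm{OPT}_r$ be the least cost of serving all current orders, and assume that $0<\mathrm{OPT}_1\le\mathrm{OPT}_R<\infty$.

**Proposition 3.** A deterministic online policy maintains a fractional assignment that fills every order exactly, draws at most one unit from each surviving supply unit and nothing from destroyed ones, and costs at most $(1+\varepsilon)\mathrm{OPT}_r$. The total quantity reassigned is

$$O\!\left(\frac{n\log^{17}(nR)}{\varepsilon}\Big(1+\frac1\varepsilon\log\frac{\mathrm{OPT}_R}{\mathrm{OPT}_1}\Big)\right).$$

*Proof.* Take $T=1$ and uniform marginals, with $x_0$ indexing the supply units and $x_1$ indexing $n$ slots for orders. An empty slot has cost zero from every unit. An occupied slot has the costs of its order, with cost $\infty$ from destroyed units. Every event only increases this cost function, and $J_r^*=\mathrm{OPT}_r/n$. Apply Theorem 2, multiply the plans by $n$, and discard the empty slots. ∎

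The costs may be shortest-path costs in a directed road and maritime network whose links fail over time. If the number of events and the growth of the optimal cost are polynomial in $n$, each unit of supply is reassigned only polylogarithmically many times on average.

## VII. Conclusion

We proved that nearly optimal robust transport can be maintained under arbitrary accumulating damage, with exact marginals and with total re-routing that matches the unavoidable order $T\log n$ up to a polylogarithmic term. Imitating the previous plan in Kullback–Leibler divergence does not achieve this. Imitating a forecast lazily, and repairing conservation along a hierarchy of sparse cuts, does.

Three questions remain open. The first is whether such a policy can be computed in polynomial time, preferably with an exponent much smaller than $17$. The second is whether a randomized policy achieves a similar bound for indivisible goods. The third concerns networks that also recover, where re-routing must be compared with that of the best sequence of plans in hindsight.
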